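# The Minimax Rate of Off-Policy Distributional Evaluation with Linear Features

Claude

*Autonomous unpublished manuscript*

## Abstract

In tabular problems, and in on-policy problems with linear features, estimating the return distribution is known to be no harder than estimating its mean. We show that this fails off-policy, and we locate the threshold. Suppose the return distributions are linear in known features, the second-moment matrix of the next features is at most $C$ times that of the sampled features, and the LSTD equation of every moment is well conditioned. Put $\beta=\log C/\log(1/\gamma)$, where $\gamma$ is the discount factor. Every moment can then be estimated at rate $n^{-1/2}$. The minimax rate for the distribution in Cramér distance is $n^{-1/2}$ if $\beta<1$, but $n^{-1/(2\beta)}$ if $\beta>1$. In the latter case the Wasserstein rate is $O(n^{-1/(\beta+1)})$, and no better exponent holds in all dimensions. With five features and effective horizon $H$, the value can need only polynomially many samples while the distribution needs $\Omega(4^H)$. All upper bounds are attained by a constrained minimizer of the distributional projected Bellman error of Qu, Mannor and Xu.

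## 1 Introduction

Policy evaluation is the task of predicting the discounted return of a fixed policy from observed transitions. Its classical target is the value function, which solves
$$V(s)=\mathbb E[r+\gamma V(s')\mid s].$$
In large problems $V$ is represented by features. The data are often off-policy, meaning that the sampled states do not follow the stationary law of the policy.

For linear features this problem is well understood. Realizability and a well-conditioned feature covariance do not suffice for efficient estimation (Wang et al., 2020; Amortila et al., 2020). Perdomo et al. (2022) characterized the additional condition that linear estimators need: the matrix of least-squares temporal-difference learning (LSTD; Bradtke and Barto, 1996) must be invertible. When it is well conditioned, the value can be estimated at rate $n^{-1/2}$, even if the distribution shift makes fitted value iteration diverge.

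Distributional reinforcement learning asks for the whole law of the return (Bellemare et al., 2017). A central question of its statistical theory is whether this requires more data. In Wasserstein distance it essentially does not, whether one has a generative model (Rowland et al., 2024), runs tabular temporal-difference (TD) learning (Peng et al., 2024), or runs on-policy TD with linear features (Peng et al., 2025; Jin et al., 2025).

Off-policy guarantees exist in other models. Wu et al. (2023) assume coverage and distributional Bellman completeness, and Kuang et al. (2026) study deep quantile regression. Hong et al. (2025) avoid completeness but need data at every state–action pair. To our knowledge, the case that matches the theory for values has remained open:

*Under linear realizability, if LSTD estimates the value efficiently from off-policy data, can the return distribution be estimated efficiently too, and at what rate?*

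**Contributions:** We answer this question using the key idea of Qu et al. (2018). They write the Bellman residual in terms of distribution functions, project it onto the tangent space of the model, and minimize its Cramér norm. The resulting objective, called D-MSPBE, can be estimated from single transitions and does not rely on a contraction. They study how to optimize it. We study what its value reveals about the true distribution, and whether any estimator can do better.

- We prove that D-MSPBE controls the error up to frequency $\Omega$, with a loss of order $\Omega^{(\beta-1)/2}$ when $\beta>1$.
- We determine the minimax Cramér rate up to constants for every $\beta\ne1$, and up to a logarithm at $\beta=1$. The optimal estimator does not need to know $C$.
- We determine the Wasserstein exponent in the worst case over the dimension.
- We give an exponential separation between value and distribution with five features, on instances where ordinary off-policy TD is stable.

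Remarks: For $\beta>1$ and a fixed dimension $d\ge5$, we only place the exponent of $1/\varepsilon$ in the Wasserstein sample complexity between $\max(2,\beta)$ and $\beta+1$. We track the dependence of constants on the horizon only where it is displayed.

## 2 Problem setting and preliminaries

The target policy induces a Markov reward process with kernel $P(dr,ds'\mid s)$ and rewards in $[0,1]$. A state may stand for a state–action pair. Put $H=1/(1-\gamma)$, so that the return $Z(s)=\sum_{t\ge0}\gamma^tr_t$ lies in $[0,H]$.

We observe $n$ independent triples $(s_i,r_i,s_i')$, with $s_i\sim\mu$ and $(r_i,s_i')\sim P(\cdot\mid s_i)$. The feature map $\phi$ is known, has dimension at most $d$, and satisfies $|\phi(s)|\le1$ in Euclidean norm. We abbreviate $\phi=\phi(s)$ and $\phi'=\phi(s')$.

### 2.1 Return distributions and Cramér distance

The distribution function $F(s,z)=\Pr(Z(s)\le z)$ satisfies
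$$F(s,z)=\mathbb E\Big[F\Big(s',\frac{z-r}{\gamma}\Big)\,\Big|\,s\Big].\tag{1}$$
We measure errors by $\ell_p(F,G)=\|F-G\|_{L^p(\mathbb R)}$. Here $\ell_1$ is the Wasserstein distance, and we call $\ell_2$ the Cramér distance. Define
$$\Sigma=\mathbb E[\phi\phi^\top],\qquad A_k=\Sigma-\gamma^k\,\mathbb E[\phi\phi'^\top].$$

**Assumption 1.** For given $C\ge1$ and $\sigma\in(0,1]$:

(a) There is a function $\theta^\star$ with $F(s,z)=\phi(s)^\top\theta^\star(z)$ for all $s$ and $z$.

(b) $\Sigma\succeq\sigma I$ and $\mathbb E[\phi'\phi'^\top]\preceq C\Sigma$.

(c) For every $k\ge1$, the smallest singular value of $A_k$ is at least $\sigma$.

The minimax risk is
$$R_p(n)=\inf_{\hat F}\ \sup\ \mathbb E\int\ell_p\big(\hat F(s,\cdot),F(s,\cdot)\big)\,\mu(ds),$$
where the supremum is over instances satisfying Assumption 1. Throughout,
$$\beta=\frac{\log C}{\log(1/\gamma)},$$
which is about $H\log C$ for long horizons. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants depending on $\gamma,C,d,\sigma$ and on any other parameters declared fixed.

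### 2.2 LSTD and D-MSPBE

The matrix $A_1$ is the LSTD matrix. The matrix $A_k$ plays the same role for the $k$-th moment in the recursion of Sobel (1982); Tamar et al. (2016) treat $k=2$ with linear features. Part (b) already makes $A_k$ invertible for $k>\beta/2$. On-policy sampling has $C=1$ and $\beta=0$.

For the model $\phi(s)^\top\theta(z)$, the tangent space at each $z$ is the span of the features. Testing the residual of (1) against this space gives
$$(\mathcal A\theta)(z)=\mathbb E\Big[\phi\Big(\phi^\top\theta(z)-\phi'^\top\theta\Big(\frac{z-r}{\gamma}\Big)\Big)\Big].\tag{2}$$
With the sum over atoms replaced by an integral, the objective of Qu et al. (2018) becomes
$$J(\theta)=\int(\mathcal A\theta)(z)^\top\,\Sigma^{-1}(\mathcal A\theta)(z)\,dz.$$
It extends the projected Bellman error of Sutton et al. (2009). By (1), $\mathcal A\theta^\star=0$.

## 3 Constrained D-MSPBE estimation

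### 3.1 The estimator

Realizability implies that a unique vector $\theta_\infty$ satisfies $\phi(s)^\top\theta_\infty=1$ for all $s$. It is determined by the feature map. Let $\Theta$ consist of the functions $\theta(z)=\nu((-\infty,z])$, where $\nu$ is a vector measure on $[0,H]$ with total mass $\theta_\infty$ and total variation at most $1/\sigma$. Since $\theta^\star=\Sigma^{-1}\mathbb E[\phi F(s,\cdot)]$, we have $\theta^\star\in\Theta$.

Let $\Theta_n$ be the subset of $\Theta$ whose measures are supported on the grid $\{jH/n:0\le j\le n\}$.

> **Algorithm 1: Constrained D-MSPBE for off-policy evaluation**
>
> **Input:** the $n$ transitions, $\phi$, $\gamma$, $\sigma$.
>
> 1. Form the empirical versions $\Sigma_n$ and $\mathcal A_n$ of $\Sigma$ and $\mathcal A$.
> 2. Choose $\hat\theta\in\Theta_n$ minimizing $\int(\mathcal A_n\theta)^\top(\Sigma_n+\sigma I)^{-1}(\mathcal A_n\theta)\,dz$.
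> 3. Return $\hat F(s,z)=\phi(s)^\top\hat\theta(z)$.

Step 2 is a convex program with at most $d(n+1)$ variables. We estimate the $k$-th moment by $\int_0^Hkz^{k-1}(1-\hat F(s,z))\,dz$, and write $\hat V(s)$ for the case $k=1$. The output need not be monotone in $z$. Replacing it by a nearest distribution function at most doubles its error.

### 3.2 Stability of D-MSPBE

The next theorem says which parts of the error the objective controls. We write $\widehat f(\omega)=\int e^{i\omega z}f(z)\,dz$ for the Fourier transform. All proofs are in the appendix.

**Theorem 1.** Under Assumption 1, let $f$ be a square-integrable vector function that vanishes outside $[0,H]$. For each fixed $j\ge0$,
$$\Big|\int z^jf(z)\,dz\Big|\lesssim\|\mathcal Af\|_2.$$
Moreover, for every $\Omega\ge2$,
$$\|\widehat f\|_{L^2[-\Omega,\Omega]}\lesssim\Lambda(\Omega)\,\|\mathcal Af\|_2,\qquad
\Lambda(\Omega)=\begin{cases}1,&\beta<1,\\ \log\Omega,&\beta=1,\\ \Omega^{(\beta-1)/2},&\beta>1.\end{cases}$$

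Two comments explain the statement.

(1) A Bellman update moves an error from frequency $\gamma\omega$ to frequency $\omega$. Without projection it contracts the Cramér distance by $\sqrt\gamma$ (Rowland et al., 2018; Qu et al., 2018). With off-policy projection, the factor becomes $\sqrt{\gamma C}$. Reaching frequency $\Omega$ takes about $\log\Omega/\log(1/\gamma)$ updates, which gives $\Lambda(\Omega)$.

(2) The matrices $A_k$ describe the equation only at frequency zero. They allow this recursion to start, but they do not limit its later growth.

## 4 Sample complexity analysis

We begin with the guarantee for Algorithm 1, which holds uniformly over states.

**Theorem 2.** Under Assumption 1,
$$\mathbb E\sup_s|\hat V(s)-V(s)|\le 8H\sigma^{-5/2}n^{-1/2},$$
and each fixed moment is estimated with expected error $\lesssim n^{-1/2}$. Furthermore, $\mathbb E\sup_s\ell_p(\hat F(s,\cdot),F(s,\cdot))$ is at most a constant times the following.

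| | $\beta<1$ | $\beta=1$ | $\beta>1$ |
|---|---|---|---|
| Cramér ($p=2$) | $n^{-1/2}$ | $n^{-1/2}\log(2n)$ | $n^{-1/(2\beta)}$ |
| Wasserstein ($p=1$) | $n^{-1/2}$ | $n^{-1/2}\log(2n)$ | $n^{-1/(\beta+1)}$ |

The next theorem applies to all estimators, including nonlinear ones and ones that know $\mu$.

**Theorem 3.**

(i) If $\sigma\le1-\gamma$, then $R_1(n),R_2(n)\gtrsim n^{-1/2}$.

(ii) Let $\beta>1$, $d\ge5$ and $\sigma\le c_C(1-\gamma)$, where $c_C>0$ depends only on $C$. Then
$$R_2(n)\gtrsim n^{-1/(2\beta)},\qquad R_1(n)\gtrsim n^{-1/\beta}.$$

(iii) Let $\beta>1$ and fix $\eta\in(0,1)$. There are $d_0$ and $\sigma_0>0$, depending only on $\gamma,C,\eta$, such that for $d\ge d_0$ and $\sigma\le\sigma_0$,
$$R_1(n)\gtrsim n^{-1/(\beta+1-\eta)}.$$

In the setting of (ii), Cramér accuracy $\varepsilon$ therefore costs $\asymp\varepsilon^{-2\beta}$ samples, while any fixed moment costs $O(\varepsilon^{-2})$. In the worst case over dimension, the threshold is $\gamma C=1$ for both distances. This is earlier than the threshold $\gamma^2C=1$ below which projected value iteration is guaranteed to contract. Between the two, value iteration converges geometrically, yet the distribution cannot be estimated at rate $n^{-1/2}$.

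The gap is already exponential at inverse-polynomial accuracy.

**Theorem 4.** There is an absolute constant $c>0$ with the following property. For every $\gamma\in[1/2,1)$, there are two finite instances satisfying Assumption 1 with $d=5$, $C=4$ and $\sigma=c/H$ such that:

- All eigenvalues of $A_1$ are positive, so the mean dynamics of ordinary TD are stable.
- Algorithm 1 estimates the value with expected error $O(H^{7/2}/\sqrt n)$.
- If $n\le4^H/16$, every estimator has $\mu$-averaged Wasserstein risk at least $cH^{-3}$ on one of the instances. The same holds for the Cramér risk.

Finally, part (c) of Assumption 1 cannot be reduced to the usual condition on $A_1$.

**Proposition 1.** For each integer $1\le k\le\beta/2$, there are two instances with the same features and data law, but different return distributions at a sampled state. Both satisfy (a) and (b) for some $\sigma>0$, and in both $A_j$ is invertible for every $j\ne k$.

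The lower bounds build on three older ideas. Amplifying errors through unsampled successor states comes from Wang et al. (2020) and Amortila et al. (2020), whose examples make the value itself hard to estimate. Theorem 3(iii) uses the Hadamard recursion behind the Rudin–Shapiro polynomials (Rudin, 1959). Proposition 1 differentiates a two-scale equation, as in Daubechies and Lagarias (1991). The new ingredient is a perturbation whose low moments vanish. It grows as discounting moves it to finer scales, until a small amount of reward noise absorbs it.

## 5 Conclusion and future work

Under linear realizability, the conditions that make off-policy value estimation efficient do not make distribution estimation efficient, even when they hold for every moment. The additional cost is governed by $\log C/\log(1/\gamma)$, and constrained D-MSPBE attains the optimal Cramér rate. The logarithm at $\beta=1$ and the Wasserstein exponent in fixed dimension remain open. It would also be useful to treat approximate realizability and nonlinear models.

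# Appendix

## A Proof of Theorem 1

Put $\delta=\|\mathcal Af\|_2$. Since $r+\gamma[0,H]\subseteq[0,H]$, the operator $\mathcal A$ preserves support in $[0,H]$. Its norm on $L^2$ is at most $1+\sqrt\gamma\le2$. Both facts also hold for $\mathcal A_n$.

**Moments.** Let $m_j=\int z^jf(z)\,dz$. Substituting $z=r+\gamma y$ in (2) gives
$$\int z^j(\mathcal Af)(z)\,dz=A_{j+1}m_j-\sum_{i<j}\binom ji\gamma^{i+1}\,\mathbb E[r^{j-i}\phi\phi'^\top]\,m_i.\tag{3}$$
The left side has norm at most $H^{j+1/2}\delta$. Part (c) and induction give $|m_j|\lesssim\delta$. In particular,
$$|m_0|\le\sigma^{-1}\sqrt H\,\delta.\tag{4}$$

**Removing the low moments.** Put $k_0=\lfloor\beta/2\rfloor$. Let $f_1$ be the $L^2[0,H]$ projection of $f$ onto polynomials of degree below $k_0$, extended by zero. If $k_0=0$, take $f_1=0$. The moment bounds give $\|f_1\|_2\lesssim\delta$.

Set $f_0=f-f_1$ and $e=\mathcal Af_0$, so that $\|e\|_2\lesssim\delta$. The moments of $f_0$ of order below $k_0$ vanish, and by (3) so do those of $e$. Taylor's formula yields
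$$|\widehat f_0(\omega)|\le(H|\omega|)^{k_0}\|f_0\|_1,\qquad|\widehat e(\omega)|\le(H|\omega|)^{k_0}\|e\|_1.\tag{5}$$
Together with Plancherel's identity, this shows that for all $x>0$,
$$\|\widehat e\|_{L^2[-x,x]}\lesssim\delta\min(1,x^{k_0+1/2}).\tag{6}$$

**Recursion over frequencies.** Let $B(\omega)=\mathbb E[e^{i\omega r}\phi\phi'^\top]$. The Fourier transform of (2) is
$$\Sigma\widehat f_0(\omega)=\gamma B(\omega)\widehat f_0(\gamma\omega)+\widehat e(\omega).$$
By Cauchy–Schwarz and part (b), $\|\Sigma^{-1/2}B(\omega)\Sigma^{-1/2}\|\le\sqrt C$. Hence $\mathcal E(x)=\|\Sigma^{1/2}\widehat f_0\|_{L^2[-x,x]}$ satisfies
$$\mathcal E(x)\le\sqrt{\gamma C}\,\mathcal E(\gamma x)+\sigma^{-1/2}\|\widehat e\|_{L^2[-x,x]}.$$
Iterate from $x=\Omega$, using $\sqrt{\gamma C}=\gamma^{(1-\beta)/2}$. By (5), the remainder after $j$ steps is $O(\gamma^{j(k_0+1-\beta/2)})$. It tends to zero because $k_0+1>\beta/2$. By (6),
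$$\mathcal E(\Omega)\lesssim\delta\sum_{j\ge0}\gamma^{j(1-\beta)/2}\min\big(1,(\gamma^j\Omega)^{k_0+1/2}\big).$$

Let $j_0=\lceil\log\Omega/\log(1/\gamma)\rceil$. The terms with $j<j_0$ sum to $O(\Lambda(\Omega))$. The remaining terms form a geometric series with ratio $\gamma^{k_0+1-\beta/2}<1$ and first term $O(\Omega^{(\beta-1)/2})$. Thus $\mathcal E(\Omega)\lesssim\Lambda(\Omega)\delta$. Using $\Sigma\succeq\sigma I$ and adding back $f_1$ completes the proof. ∎

## B Proof of Theorem 2

**Uniform estimation of the residual.** For $\theta\in\Theta$, both $\mathcal A\theta$ and $\mathcal A_n\theta$ vanish outside $[0,H]$. Let $G(x)=\mathbb E[\phi\phi'^\top\mathbf 1\{r\le x\}]$, with empirical version $G_n$. If $\nu$ is the measure of $\theta$, then
$$((\mathcal A_n-\mathcal A)\theta)(z)=(\Sigma_n-\Sigma)\theta(z)-\int(G_n-G)(z-\gamma y)\,\nu(dy).$$
The function $G_n-G$ vanishes on the negative axis. Minkowski's inequality, with the Frobenius norm on matrices, gives
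$$\varepsilon_n:=\sup_{\theta\in\Theta}\|(\mathcal A_n-\mathcal A)\theta\|_2\le\sigma^{-1}\big(\sqrt H\,\|\Sigma_n-\Sigma\|_F+\|G_n-G\|_{L^2[0,H]}\big).$$
Both $\Sigma_n$ and $G_n(x)$ are averages of independent matrices of Frobenius norm at most one. Therefore $\mathbb E\varepsilon_n\le2\sigma^{-1}\sqrt{H/n}$.

**The residual of the estimator.** Round the measure of $\theta^\star$ upward to the grid, obtaining $\theta^\circ\in\Theta_n$. Minkowski's inequality gives $\|\theta^\circ-\theta^\star\|_2\le\sigma^{-1}\sqrt{H/n}$. The eigenvalues of $(\Sigma_n+\sigma I)^{-1}$ lie in $[1/2,1/\sigma]$, so optimality of $\hat\theta$ implies
$$\|\mathcal A_n\hat\theta\|_2\le\sqrt{2/\sigma}\,\|\mathcal A_n\theta^\circ\|_2\le\sqrt{2/\sigma}\,\big(\varepsilon_n+2\sigma^{-1}\sqrt{H/n}\big).$$
The error $f=\hat\theta-\theta^\star$ vanishes outside $[0,H]$, and $\|\mathcal Af\|_2\le\|\mathcal A_n\hat\theta\|_2+\varepsilon_n$. Consequently,
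$$\mathbb E\|\mathcal Af\|_2\le8\sigma^{-3/2}\sqrt{H/n}.\tag{7}$$
At any state, the error in the $k$-th moment is at most $k|\int z^{k-1}f|$. The claims about the value and the moments follow from (4), Theorem 1 and (7).

**The distribution.** Fix a Schwartz function $\chi$ with $\int\chi=1$ whose Fourier transform is supported in $[-1,1]$. Put $\chi_\Omega(z)=\Omega\chi(\Omega z)$.

Since $f$ is the distribution function of a measure of total variation at most $2/\sigma$, we have $\|f(\cdot-y)-f\|_p\le(2/\sigma)|y|^{1/p}$. Hence $\|f-\chi_\Omega*f\|_p\lesssim\Omega^{-1/p}$. For $p\in\{1,2\}$, Hölder's inequality on $[0,H]$ and Theorem 1 give
$$\|\chi_\Omega*f\|_{L^p[0,H]}\lesssim\Lambda(\Omega)\|\mathcal Af\|_2.$$
It follows that
$$\mathbb E\|f\|_p\lesssim\Omega^{-1/p}+\Lambda(\Omega)\,n^{-1/2}.$$
Take $\Omega=2n$ if $\beta\le1$, and $\Omega=2n^{p/(2+p(\beta-1))}$ otherwise. The error at every state is at most $\|f\|_p$, which proves the bounds in the table. ∎

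## C Proof of Theorem 3

We use Le Cam's two-point argument. Suppose the laws of the whole sample under two instances have Kullback–Leibler divergence at most $1/4$. By Pinsker's inequality they overlap in mass at least $1/2$. The triangle inequality then shows that, on one of the instances, any estimator has risk at least a quarter of the distance between the two targets.

For (i), take a single state with a self-loop, $\phi=1$, and Bernoulli rewards of mean $(1\pm t)/2$, where $t=1/(4\sqrt n)$. The divergence per sample is $t\log\frac{1+t}{1-t}\le4t^2$. The values differ by $Ht$, so the return laws satisfy $\ell_1\ge Ht$ and $\ell_2\ge\sqrt H\,t$. This proves (i).

From now on let $C>1$ and $\kappa=\sqrt C$. For a signed measure $\xi$, write $\|\xi\|$ for its total variation, $F_\xi$ for its distribution function, and $T\xi$ for its image under a map $T$. Let $D(z)=\gamma z$.

### C.1 From signed measures to reward processes

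**Lemma 1.** Let $U$ be a $q\times q$ orthogonal matrix. Let $g_1,\dots,g_q$ be probability laws on $[0,1]$, and put $\mathcal K_i\xi=g_i*D\xi$. Let $0\le t\le\min(1/2,C-1)$. Suppose that signed measures $\vartheta_i,\rho_i$ on $[0,1]$, each of total mass zero, satisfy $\|\vartheta_i\|\le1$, $\|\rho_i\|\le t$ and
$$\vartheta_i=\mathcal K_i\big(\kappa(U\vartheta)_i+\rho_i\big),\qquad i=1,\dots,q.\tag{8}$$
Then there are two finite instances with the same states, the same $\mu$ and the same features in dimension $3q+2$, with the following properties. Here $c>0$ depends only on $C$ and $q$.

1. Assumption 1(a) holds, $\Sigma\succeq cI$, and $\mathbb E[\phi'\phi'^\top]\preceq C\Sigma$.
2. With $\kappa_t=(1-t)\kappa$, we have $\|A_k^{-1}\|\le c^{-1}\big(H+\|(I-\gamma^k\kappa_tU)^{-1}\|\big)$ whenever the last inverse exists.
3. If $16nt^2\le1$, every estimator has $\ell_p$ risk at least $c\max_i\|F_{\vartheta_i}\|_p$ on one of the instances. If $t=0$, the data laws coincide.

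*Proof.* Put $\zeta_i=\rho_i/t+\kappa(U\vartheta)_i$, reading $\rho_i/t$ as zero if $t=0$. Then
$$\kappa_t(U\vartheta)_i+t\zeta_i=\kappa(U\vartheta)_i+\rho_i.\tag{9}$$
Let $\lambda=1/(q(1+2\kappa\sqrt q))$. Since $\|(U\vartheta)_i\|\le\sqrt q$, there is a probability law $\nu$ on $[0,1]$ with
$$\nu\ge\lambda\sum_i\big(\kappa|(U\vartheta)_i|+|\zeta_i|\big).$$

Index the instances by $v\in\{\pm1\}$. The states are listed below, with $1\le i\le q$ and $a,b\in\{\pm1\}$. The features have three blocks. The first is the indicator of a type in $\{1,\dots,q,Y,\bot\}$. The other two lie in $\mathbb R^q$, whose standard basis is $(e_i)$.

| State | Type | Block 2 | Block 3 | Reward law |
|---|---|---|---|---|
| $x_{i,a}$ | $i$ | $ae_i$ | $0$ | $g_i$ |
| $y_{i,b}$ | $Y$ | $0$ | $be_i$ | $\nu+\lambda b\zeta_i$ |
| $w_{i,a,b}$ | $Y$ | $a\kappa_tU^\top e_i$ | $be_i$ | $\nu+\lambda va\kappa_t(U\vartheta)_i+\lambda b\zeta_i$ |
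| $\bot$ | $\bot$ | $0$ | $0$ | $\delta_0$ |

By the choice of $\nu$, all reward laws are probability measures. From $x_{i,a}$, independently of the reward, the process moves to $w_{i,a,b}$ with probability $(1+vabt)/2$. Every other state moves to $\bot$.

Put $\alpha=(1-1/C)/3$. The law $\mu$ gives mass $\alpha/(2q)$ to each $x$-state and each $y$-state, and mass $1-2\alpha\ge1/C$ to $\bot$.

*Realizability.* Given $x_{i,a}$, the mean of $b$ is $vat$. By (8) and (9), the return law at this state is
$$\mathcal K_i\nu+\lambda va\,\vartheta_i.\tag{10}$$
At all other states the return law equals the reward law. Thus (a) holds with coefficient measures $\mathcal K_i\nu$, $\nu$ and $\delta_0$ for the types, $\lambda v\vartheta$ for block 2, and $\lambda\zeta$ for block 3.

*Second moments.* The matrix $\Sigma$ is diagonal, with entries $\alpha/q$, $\alpha$ and $1-2\alpha$. By symmetry of the signs, neither $\mathbb E[\phi'\phi'^\top]$ nor $\mathbb E[\phi\phi'^\top]$ couples block 1 to the other blocks.

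On block 1, $\mathbb E[\phi'\phi'^\top]$ is diagonal, with entry $\alpha$ at $Y$, entry $1-\alpha$ at $\bot$, and zeros elsewhere. It is therefore dominated by $C\Sigma$. On blocks 2 and 3, its quadratic form at $(u,u')$ is
$$\frac\alpha q\Big(\kappa_t^2|u|^2+|u'|^2+2vt\kappa_t\langle Uu,u'\rangle\Big)\le\frac\alpha q(1+t)\big(\kappa_t^2|u|^2+|u'|^2\big)\le\frac{C\alpha}q\big(|u|^2+|u'|^2\big).$$

*The matrices $A_k$.* Let $P_0$ be the transition matrix $i\to Y\to\bot\to\bot$ on types. Direct calculation gives
$$A_k=\Sigma\begin{pmatrix}I-\gamma^kP_0&0&0\\0&I-\gamma^k\kappa_tU&-\gamma^kvtI\\0&0&I\end{pmatrix}.\tag{11}$$
Also $\|(I-\gamma^kP_0)^{-1}\|\le\sqrt{q+2}\,H$. Dividing the features by $\sqrt{2+C}$ makes their norms at most one and changes only the constant $c$. This proves claims 1 and 2.

*Indistinguishability.* Rewards at the $w$-states are never observed. The data laws differ only in the bias of $b$, so their divergence per sample is at most $4t^2$. By (10), the return laws at $x_{i,+1}$ differ by $2\lambda\vartheta_i$. Le Cam's argument proves claim 3. ∎

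### C.2 A large solution with a small forcing term

Fix an integer $m\ge1$ and a power of two $N\ge1$ with $N\gamma^m<1$. Define $\tau>0$ by $\kappa^m\sqrt N=\gamma^{-m\tau}$, that is,
$$2\tau=\beta+\frac{\log N}{m\log(1/\gamma)}.\tag{12}$$
For an integer $L\ge1$, set
$$k=\lfloor\tau\rfloor+1,\qquad\Delta=\frac{1-N\gamma^m}{2(k+2)},\qquad h=\frac{\gamma^{mL+1}\Delta}{2H},\qquad t=\gamma^{m\tau L}.$$
Hidden constants below do not depend on $L$. In particular, $h\asymp t^{1/\tau}$.

**The matrix.** Choose an orthogonal $N\times N$ matrix $Q$ with entries $\pm N^{-1/2}$ and no eigenvalue $1$. For $N=1$, take $Q=-1$. For $N\ge2$, take the tensor product of the rotation by $\pi/4$ with the normalized Sylvester–Hadamard matrix of order $N/2$. Its eigenvalues are among $\pm e^{\pm i\pi/4}$.

Index the $q=mN$ coordinates by pairs $(l,u)$ with $1\le l\le m$ and $1\le u\le N$. Define
$$(U\vartheta)_{1,u}=\sum_{u'}Q_{uu'}\vartheta_{m,u'},\qquad(U\vartheta)_{l,u}=\vartheta_{l-1,u}\quad(l\ge2).$$
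The matrix $U$ is orthogonal, and $U^m$ is block diagonal with blocks $Q$. Thus $U$ has no eigenvalue $1$, and
$$\sup_{x\ge0}\|(I-xU)^{-1}\|<\infty.\tag{13}$$

**The rewards.** Let $c_u=(u-1)\gamma^m/2$ and $T_u(z)=c_u+\gamma^mz$. Let $g_{l,u}$ be uniform on $[0,h]$ for $l<m$, and uniform on $[c_u,c_u+h]$ for $l=m$.

Write $g^{(j)}$ for the law of $\sum_{i<j}\gamma^iX_i$, where $X_0,X_1,\dots$ are independent and uniform on $[0,h]$. This law is supported in $[0,hH]$.

**The solution.** Start from the finite difference
$$\rho_0=2^{-k}\sum_{i=0}^k(-1)^i\binom ki\delta_{z_i},\qquad z_i=\frac{N\gamma^m}2+(i+1)\Delta.$$
It has total mass zero and total variation one. For a word $\mathbf u=(u_1,\dots,u_j)$, let $T_{\mathbf u}=T_{u_1}\circ\dots\circ T_{u_j}$. Define
$$\xi_u=\rho_0+\sum_{j\ge1}\kappa^{mj}\sum_{|\mathbf u|=j}Q_{uu_1}Q_{u_1u_2}\cdots Q_{u_{j-1}u_j}\;g^{(mj)}*T_{\mathbf u}\rho_0.\tag{14}$$
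The absolute values of the coefficients at length $j$ sum to $\gamma^{-m\tau j}$. Each measure $g^{(mj)}*T_{\mathbf u}\rho_0$ has total variation at most one.

For long words there is a better bound. The measure $T_{\mathbf u}\rho_0$ is a translate of $2^{-k}(\delta_0-\delta_x)^{*k}$, with $x=\gamma^{mj}\Delta$. Convolving $\delta_0-\delta_x$ with a uniform law of length $y$ gives total variation at most $2x/y$. For $j\ge k$, the law $g^{(mj)}$ has $k$ uniform factors of length at least $\gamma^kh$. Hence
$$\|g^{(mj)}*T_{\mathbf u}\rho_0\|\le\Big(\frac{\gamma^{mj}\Delta}{\gamma^kh}\Big)^k\lesssim\gamma^{mk(j-L)}.$$
Split (14) at $j=L+k$. Since $k>\tau>0$, the series converges in total variation and
$$\|\xi_u\|\lesssim1/t.\tag{15}$$

Set $\vartheta_{1,u}=\mathcal K_{1,u}\xi_u$, and $\vartheta_{l,u}=\kappa\mathcal K_{l,u}\vartheta_{l-1,u}$ for $l\ge2$. Then $\vartheta_{m,u}=\kappa^{m-1}g^{(m)}*T_u\xi_u$. Grouping (14) by the first letter gives
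$$\xi_u=\rho_0+\kappa\sum_{u'}Q_{uu'}\vartheta_{m,u'}.$$
So (8) holds with $\rho_{1,u}=\rho_0$ and $\rho_{l,u}=0$ for $l\ge2$. All these measures have total mass zero and are supported in $[0,1/2+hH]\subseteq[0,1]$.

**Absence of cancellation.** Let $I_0=(N\gamma^m/2,1/2)$. The intervals $T_u((0,1/2))$ are disjoint from one another and from $I_0$, and they lie in $(0,1/2)$. By cancelling common prefixes, we see that the intervals $T_{\mathbf u}(I_0)$ are pairwise disjoint over all words, including the empty word. The points $z_i$ are at distance at least $\Delta$ from one another and from the endpoints of $I_0$.

The measure $\vartheta_{1,1}=g^{(1)}*D\xi_1$ is a sum of pieces of constant sign, one for each point $z=\gamma T_{\mathbf u}(z_i)$. The piece at $z$ is supported in $[z,z+hH]$. If $|\mathbf u|=L$, every other such point is at distance at least $\gamma^{mL+1}\Delta=2hH$ from $z$. This piece therefore meets no other piece. Moreover, the intervals $(z-hH,z)$ and $(z+hH,z+2hH)$ carry no mass, and both lie in $\gamma T_{\mathbf u}(I_0)$.

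Summing the absolute masses of the pieces with $|\mathbf u|=L$ gives $\|\vartheta_{1,1}\|\ge1/t$. For each such word, the piece with $i=0$ has absolute mass $2^{-k}N^{-L}/t$. On one of its two neighbouring intervals, $|F_{\vartheta_{1,1}}|$ must be at least half of this. There are $N^L$ such words, so
$$\|F_{\vartheta_{1,1}}\|_p\ge(N^LhH)^{1/p}\,2^{-k-1}N^{-L}/t.$$

Finally, divide $\vartheta$ and $\rho$ by $M=\max_{l,u}\|\vartheta_{l,u}\|$. By the bound just proved and (15), $1/t\le M\lesssim1/t$. The normalized measures satisfy the hypotheses of Lemma 1 whenever $t\le\min(1/2,C-1)$, and
$$\|F_{\vartheta_{1,1}}\|_p\gtrsim(N^Lh)^{1/p}N^{-L}.\tag{16}$$

### C.3 Completion of the proof

Choose the smallest $L$ with $t\le\min(1/(4\sqrt n),C-1)$, so that $t\asymp n^{-1/2}$. By Lemma 1 and (13), the two instances satisfy Assumption 1 with a value of $\sigma$ independent of $n$.

For (ii), take $m=N=1$. The dimension is five, $U=-1$, and the supremum in (13) equals one. Thus $\sigma=c_C(1-\gamma)$ is admissible. Since $2\tau=\beta$, Lemma 1 and (16) give
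$$R_2(n)\gtrsim\sqrt h\asymp n^{-1/(2\beta)},\qquad R_1(n)\gtrsim h\asymp n^{-1/\beta}.$$

For (iii), let $N$ be the largest power of two strictly below $\gamma^{-m}$. Then $N\ge\gamma^{-m}/2$. By (12), we can fix $m$ so large that $2\tau\ge\beta+1-\eta$. With $p=1$, (16) gives
$$R_1(n)\gtrsim h\asymp n^{-1/(2\tau)}\ge n^{-1/(\beta+1-\eta)}.\qquad∎$$

## D Proof of Theorem 4

Use the construction of Appendix C with $C=4$, $m=N=1$ and $L=\lceil H\rceil$. The constant in Lemma 1 is now absolute, so Assumption 1 holds with $\sigma=c/H$. By (11), $A_1$ is triangular with positive diagonal. Theorem 2 gives the bound for the value.

We have $t=2^{-L}$, so $16nt^2\le1$ whenever $n\le4^H/16$. Since $H\ge2$ and $\tau=\log2/\log(1/\gamma)\le H$, we also have $\Delta\ge1/(5H^2)$ and $\gamma^{L+1}\ge1/16$. Hence $h\ge1/(160H^3)$.

It remains to bound $\|F_\vartheta\|_1$ from below with an absolute constant. After normalization, $\|\vartheta\|=1$ and $\vartheta=g^{(1)}*D(\rho-2\vartheta)$, where $\|\rho-2\vartheta\|\le3$. The density of $g^{(1)}$ has variation $2/h$. So $\vartheta$ has a density $f$ whose variation is at most $6/h$.

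Comparing $f(z)$ with its average over $[z,z+y]$ gives
$$1=\|f\|_1\le\frac{\|F_\vartheta(\cdot+y)-F_\vartheta\|_1}{y}+\frac y2\cdot\frac6h\le\frac{2\|F_\vartheta\|_1}{y}+\frac{3y}h.$$
Taking $y=h/6$ yields $\|F_\vartheta\|_1\ge h/24$. Since $F_\vartheta$ vanishes outside $[0,1]$, its $L^2$ norm is at least as large. Claim 3 of Lemma 1 completes the proof. ∎

## E Proof of Proposition 1

Apply Lemma 1 with $\gamma^{-2k}\le C$ in place of $C$, and with $q=1$, $U=1$ and $t=0$. Let $g$ be uniform on $[0,1/H]$. Let $f$ be the density of $\sum_{j\ge0}\gamma^jX_j$, where the $X_j$ are independent with law $g$.

This density is supported in $[0,1]$. It is smooth, because its Fourier transform is a product of infinitely many transforms of uniform laws and so decays faster than every power. Differentiating $f=g*Df$ a total of $k$ times gives
$$f^{(k)}=\gamma^{-k}\,g*Df^{(k)}.$$
Thus $\vartheta=f^{(k)}/\|f^{(k)}\|_1$ is nonzero, has total mass zero, and satisfies (8) with $\rho=0$.

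The two instances have the same data law, while their return laws differ by (10). Finally, $1-\gamma^{j-k}\ne0$ for $j\ne k$, so claim 2 of Lemma 1 shows that $A_j$ is invertible. ∎
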